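\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\newtheorem{Pa}{Paper}[section]
\newtheorem{theorem}[Pa]{{\bf Theorem}}
\newtheorem{lemma}[Pa]{{\bf Lemma}}
\newtheorem{proposition}[Pa]{{\bf Proposition}}
\newtheorem{observation}[Pa]{{\bf Observation}}
\newtheorem{example}[Pa]{{\bf Example}}
\numberwithin{equation}{section}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\D{{\mathbb D}}
\def\T{{\mathbb T}}
\def\N{{\mathcal N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\usepackage{hyperref}

\begin{document}
\title[Factorization of generalized positive functions]
{Factorization of matrix-valued generalized positive functions of
bounded type.\\ Applications to static output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every matrix-valued generalized positive function of
bounded type factors as $GPG^{\#}$ with $P$ positive, however many
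negative squares it has. For nonsingular functions, $G$ can be taken
outer if the even part (i) satisfies the Paley--Wiener condition or
(ii) is zero. In dimension at least two, no other even part guarantees
this, among those which are of bounded type, or continuous and positive
definite. As an application, every strictly dissipative static output
feedback turns a nonsingular generalized positive function into one
with an outer factor.
\end{abstract}
\maketitle

\section{Introduction}

Much of the theory of generalized positive functions rests on a single
formula, which makes each of them congruent to a positive function. To
the best of our knowledge, for matrix-valued functions this formula has
been established only when the number of negative squares is finite. We
prove it for the whole class and study when its factor can be taken
outer.
\vskip 0.2cm

Denote by $\C_+$ and $\C_-$ the open right and left half planes, and by
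${\mathbb P}_p$ ($\overline{\mathbb P}_p$) the $p\times p$ positive
definite (semidefinite) matrices. Put $F^{\#}(s):=F(-s^*)^*$. A
$p\times p$-valued function $P$ is {\em positive}, $P\in\mathcal P$, if
it is analytic in $\C_+$ and $P+P^*\in\overline{\mathbb P}_p$ there.

A function $\Psi$ is of {\em bounded type} if its entries are quotients
of bounded analytic functions in $\C_+$. Such a function has boundary
values a.e. on $i\R$. It is {\em generalized positive},
$\Psi\in\mathcal{GP}$, if
\begin{equation}\label{DefGP}
\Psi_{\rm even}(i\omega):=\tfrac12\left(\Psi(i\omega)+\Psi(i\omega)^*\right)
\in\overline{\mathbb P}_p\qquad a.e.\quad\omega\in\R .
\end{equation}
Following Alpay and Lewkowicz \cite{AL}, we single out two subsets of
$\mathcal{GP}$. The class $\mathcal{GPE}$ consists of the functions with
positive semidefinite boundary values, and ${\mathcal Odd}$ of those
with skew-Hermitian boundary values.
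\vskip 0.2cm

Our results also apply to functions given on the imaginary axis only.
For a measurable $F$ write $F\in\mathcal L$ if
\[
\int_{\R}\log^+\|F(i\omega)\|\,\frac{d\omega}{1+\omega^2}<\infty ,
\]
and call $F$ {\em admissible} if $F,F^{-1}\in\mathcal L$. Every function
of bounded type which is {\em nonsingular}, i.e. $\det F\not\equiv0$, is
admissible.

The formula in question is
\begin{equation}\label{factor}
\Psi=GPG^{\#}\quad a.e.\ {\rm on}\ i\R,\qquad\qquad P\in\mathcal P,
\end{equation}
where $G$ is $p\times p$-valued and the entries of $G^{\#}$ are in the
Smirnov class of $\C_+$. In particular $G$ is analytic in $\C_-$. We
call \eqref{factor} an {\em outer factorization} if the entries of
$(G^{\#})^{-1}$ are in the Smirnov class as well. Our main result is the
following.

\begin{theorem}\label{main}
{\bf A}. Let $\Psi$ be a $p\times p$-valued function which is either of
bounded type or admissible. The following are equivalent.
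\begin{itemize}
\item[(i)] $\Psi$ satisfies \eqref{DefGP}.
\item[(ii)] $\Psi$ admits a factorization \eqref{factor}.
\end{itemize}
For $\Psi\in\mathcal{GP}$ one can choose $G$ whose boundary values are
also those of a function of bounded type in $\C_+$. With $G$ so
extended, $\Psi=GPG^{\#}$ throughout $\C_+$.
\vskip 0.2cm

{\bf B}. An admissible $\Psi$ satisfying \eqref{DefGP} has an outer
factorization in each of the following cases.
\begin{itemize}
\item[(i)] $\Phi=\Psi_{\rm even}$ satisfies the Paley--Wiener condition
\begin{equation}\label{PW}
\int_{\R}\log\det\Phi(i\omega)\,\frac{d\omega}{1+\omega^2}>-\infty .
\end{equation}
\item[(ii)] $\Psi_{\rm even}=0$. Here $P$ can be taken diagonal and odd.
\end{itemize}
\vskip 0.2cm

{\bf C}. Let $p\geq2$. Assume that $\Phi\in\mathcal{GPE}$, or that
$\Phi\in\mathcal L$ is continuous and positive definite on $i\R$. The
following are equivalent.
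\begin{itemize}
\item[(i)] Every admissible $\Psi$ with $\Psi_{\rm even}=\Phi$ has an
outer factorization.
\item[(ii)] Either $\Phi$ satisfies \eqref{PW}, or $\Phi=0$.
\end{itemize}
\end{theorem}
\vskip 0.2cm

Part {\bf A} should be compared with the scalar theorem of Delsarte,
Genin and Kamp \cite{DGK} and with Luger's theorem \cite{Lu}, which
requires finitely many negative squares. Part {\bf B}(i) should be
compared with the theorem of Krein and Spitkovsky \cite{KS}, where the
numerical ranges of $\Psi$ lie in one sector of opening less than $\pi$.
Here they may approach the edge of the half plane, and part {\bf C}
shows that the permitted rate of approach is sharp. Part {\bf C} also
shows that a sum of a $\mathcal{GPE}$ and an ${\mathcal Odd}$ function
may have no outer factorization. This happens already for a rational
function, see Example \ref{Ex:rational}.

In \cite{AL}, static output feedback is used to improve the
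factorization of a rational $\mathcal{GPE}$ function. Theorem \ref{main}
yields a result of this kind for $\mathcal{GP}$ functions of bounded
type.

\begin{proposition}\label{Feedback}
Let $p\geq2$ and let $K$ be a constant gain with
$-(K+K^*)\in\overline{\mathbb P}_p$. The closed loop function
$(I-\Psi K)^{-1}\Psi$ is defined and has an outer factorization for
every nonsingular $\Psi\in\mathcal{GP}$, if and only if
$-(K+K^*)\in{\mathbb P}_p$.
\end{proposition}

The paper is arranged as follows. Section \ref{Sec:2} reviews earlier
work and collects the classical tools. Part {\bf A} is proved in Section
\ref{Sec:A}, and the two cases of part {\bf B} in Sections \ref{Sec:PW}
and \ref{Sec:Odd}. Section \ref{Sec:C} constructs the functions needed
for part {\bf C}. Proposition \ref{Feedback} is proved in Section
\ref{Sec:Feedback}.

\section{Background and perspective}\label{Sec:2}

Scalar $\mathcal{GP}$ functions, in the setting of the disk, are the
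pseudo-Carath\'eodory functions of \cite{DGK}. When the kernel
$(\Psi(s)+\Psi(w)^*)/(s+w^*)$ has finitely many negative squares,
factorizations with a rational $G$ were obtained in \cite{DHS},
\cite{DLLS} for scalar functions and in \cite{Lu} for matrix and
operator-valued ones. In \cite[Section 2]{AL} the formula is recalled as
a characterization of $\mathcal{GP}$, the discussion there being
confined to rational functions. Finiteness is a real restriction. It
excludes even $1+e^{s}$, whose Cayley transform $(1+2e^{-s})^{-1}$ has
infinitely many poles in $\C_+$.

With $P=I$, \eqref{factor} is the spectral factorization of \cite{WM}
and \cite{Y}. A constant indefinite middle factor leads to $J$-spectral
factorization, see \cite{BGKR}, \cite{ES}. Such a factor cannot serve
for a general odd function, whose inertia changes along the axis.

Next, an outer factorization $\Psi=G\cdot PG^{\#}$ is a Wiener--Hopf
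factorization with no partial indices, in the Smirnov class. For the
$L^2$ theory see \cite{LS}. Besides \cite{KS}, the closest relative of
part {\bf B}(i) known to us is \cite[Theorem 5]{ALMTW}. There a
particular $2\times2$ problem, of the form identity plus skew-Hermitian,
is solved under a Szeg\H{o} condition.
\vskip 0.2cm

All the proofs are carried out in the unit disk $\D$, through
$z=\frac{1-s}{1+s}$. The unit circle is $\T$, and integrals are taken
with respect to its normalized measure $m$. We write $\N$ for the field
of functions of bounded type and $\N^+$ for the Smirnov class, and
identify functions with their boundary values. A matrix belongs to a
class if its entries do. Each element of $\N$ is moved into $\N^+$ by a
scalar inner factor, and $\N^+\cap L^q=H^q$. A square matrix function
$A$ is {\em outer} if $A^{\pm1}\in\N^+$. See \cite{Du}, \cite{RR}. We
put $\re X=\frac12(X+X^*)$. With $A=G^{\#}$, formula \eqref{factor}
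becomes
\begin{equation}\label{disk}
\Psi=A^*PA\qquad a.e.\ {\rm on}\ \T .
\end{equation}
The existence of an outer factorization is not affected by an {\em outer
congruence} $\Psi\mapsto O^*\Psi O$, with $O$ outer.

Positive functions are precisely the Herglotz integrals
\[
P(z)=iC+\int\frac{t+z}{t-z}\,d\mu(t),\qquad C=C^*,\quad\mu\geq0 .
\]
They belong to $\N^+$. On $\T$ the function $\re P$ is the density of
the absolutely continuous part of $\mu$, so $\re P\in L^1$. The kernel
of $P(z)$ does not depend on $z\in\D$ and equals that of $P(z)^*$. If it
is trivial, then $P^{-1}$ is positive too. This gives an estimate which
is used repeatedly.

\begin{observation}\label{Ob}
Let \eqref{disk} be an outer factorization of an admissible $\Psi$, and
put $X=A^{-1}P^{-1}$. Then $X$ is outer, and on $\T$
\[
\Psi X=A^*,\qquad\qquad X^*(\re\Psi)X=\re P^{-1}\in L^1 .
\]
\end{observation}

We rely on three classical results.

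\begin{theorem}\label{classical}
\begin{itemize}
\item[(i)] {\rm (Wiener--Masani \cite{WM}, see also \cite{RR})} An
admissible positive definite function equals $O^*O$ with $O$ outer.
Hence every admissible function equals $UO$, with $U$ unitary a.e. and
$O$ outer.
\item[(ii)] {\rm (Sectorial factorization, see \cite{LS})} If
$\Psi\in L^\infty$ and $\re\Psi\geq\varepsilon I$ for a constant
$\varepsilon>0$, then $\Psi=A^*B$ with $A^{\pm1},B^{\pm1}\in H^2$.
\item[(iii)] {\rm (Douglas--Rudin \cite{DR})} $\N\cap L^\infty$ is norm
dense in $L^\infty$.
\end{itemize}
\end{theorem}

We end this section with the scalar case, cf. \cite{DGK}.

\begin{lemma}\label{scalar}
A scalar admissible $\psi$ with $\re\psi\geq0$ equals $|a|^2\sigma$,
with $a$ outer and $\sigma$ positive.
\end{lemma}

{\bf Proof}\quad Let $\gamma=\arg\psi\in[-\frac\pi2,\frac\pi2]$ and let
$\tilde\gamma\in L^2$ be its conjugate function. Then
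$\sigma=\exp(-\tilde\gamma+i\gamma)$ is positive. Take $a$ outer with
$|a|^2=|\psi/\sigma|$.\qed

\section{Proof of Theorem \ref{main} {\bf A}}\label{Sec:A}

The implication (ii) $\Longrightarrow$ (i) is clear. For the converse,
note that a non-Hermitian matrix usually cannot be diagonalized by
congruence, but it can be triangularized. The key fact is that a
triangular function can be factored from its diagonal blocks, whatever
its corner is.

\begin{lemma}\label{glue}
Let $P_1,P_2$ be positive functions with $P_2$ nonsingular, and let $c$
be measurable. If
\[
T=\begin{pmatrix}P_1&c\\0&P_2\end{pmatrix}
\]
satisfies $\re T\geq0$ a.e., then $T=A^*PA$ with $A$ outer and $P$
positive.
\end{lemma}

{\bf Proof}\quad Put $k=cP_2^{-1}$. Congruence of $\re T$ by
$\diag\{I,P_2^{-1}\}$ gives
\[
\begin{pmatrix}\re P_1&k/2\\ k^*/2&\re P_2^{-1}\end{pmatrix}\geq0
\qquad a.e.
\]
The diagonal blocks are integrable, hence $k\in L^1$. Let $\mu_1,\mu_2$
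be the Herglotz measures of $P_1$ and $P_2^{-1}$. The measure
\[
\begin{pmatrix}d\mu_1&\frac12k\,dm\\ \frac12k^*dm&d\mu_2\end{pmatrix}
\]
is nonnegative, since both its absolutely continuous and its singular
part are. Its Herglotz integral, with a suitable constant, is a positive
function
\[
\Pi=\begin{pmatrix}P_1&x\\ y&P_2^{-1}\end{pmatrix},\qquad
x,y\in\N^+,\qquad x+y^*=k\quad a.e.
\]
We now exchange the second input of $\Pi$ with its second output, that
is, we set
\[
P=\begin{pmatrix}P_1-xP_2y&xP_2\\-P_2y&P_2\end{pmatrix}.
\]
At each point of $\D$, the relation $P\binom{u_1}{u_2}=\binom{v_1}{v_2}$
implies $\Pi\binom{u_1}{v_2}=\binom{v_1}{u_2}$. Therefore
$\re(u_1^*v_1+u_2^*v_2)\geq0$, and $P$ is positive. Finally,
$A=\left(\begin{smallmatrix}I&0\\y&I\end{smallmatrix}\right)$ is outer,
and on $\T$
\[
A^*PA=\begin{pmatrix}P_1&(x+y^*)P_2\\0&P_2\end{pmatrix}=T .
\]
\qed
\vskip 0.2cm

{\bf Functions of bounded type.} We show by induction on $p$ that each
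$\Psi\in\mathcal{GP}$ satisfies \eqref{disk} with $P$ positive and
$A\in\N$ nonsingular. The case $\Psi=0$ is trivial, and the case $p=1$
is Lemma \ref{scalar}. Otherwise, after a constant unitary congruence,
\[
\Psi=\begin{pmatrix}\Psi_1&b\\c&\psi\end{pmatrix},\qquad
\psi\ {\rm scalar},\quad\psi\not\equiv0 .
\]
The function
$L=\left(\begin{smallmatrix}I&0\\-c/\psi&1\end{smallmatrix}\right)$ is
in $\N$, and
\[
L^*\Psi L=\begin{pmatrix}\Psi_1-bc/\psi&\ b-c^*\psi/\psi^*\\0&\psi
\end{pmatrix}.
\]
Both diagonal blocks are in $\mathcal{GP}$. By the induction hypothesis,
a block diagonal congruence over $\N$ makes them positive. Lemma
\ref{glue} completes the induction.

It remains to adjust $A$. After a constant unitary change,
$P=\diag\{P_1,0\}$ with $P_1$ nonsingular, of order $r$ say. Let $A_1$
consist of the first $r$ rows of $A$, and let $A_1^+\in\N$ be a right
inverse of $A_1$. Then $\Psi=A_1^*P_1A_1$, and so
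$A_1^*=\Psi A_1^+P_1^{-1}\in\N$. Replace the remaining rows of $A$ by
zeros, and multiply $A$ by a scalar inner function which moves it into
$\N^+$. Neither change affects \eqref{disk}. Now $A\in\N^+$ and
$A^*\in\N$. Thus \eqref{disk} is an identity between functions of
bounded type, and it persists in $\D$.
\vskip 0.2cm

{\bf Admissible functions.} These reduce to the previous case by the
next lemma. It is a weak form of the theorems of Bourgain \cite{Bo} and
Barclay \cite{Ba2}, and has a short proof.

\begin{lemma}\label{reduce}
Every admissible function is outer congruent to a function of bounded
type.
\end{lemma}

{\bf Proof}\quad Write $\Psi=UO$ as in Theorem \ref{classical}(i), and
choose $V\in\N$ with $\|U-V\|_\infty\leq\frac13$. Then
$\|UV^{-1}-I\|_\infty\leq\frac12$, so $UV^{-1}=A^*B$ with $A,B$ outer.
Hence $\Psi=A^*(BVOA^{-1})A$.\qed
\vskip 0.2cm

This completes the proof of part {\bf A}.

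\section{Outer factorization under the Paley--Wiener condition}
\label{Sec:PW}

{\bf Proof of Theorem \ref{main} {\bf B}(i)}\quad
By \eqref{PW} the function $\re\Psi$ is admissible. In view of Theorem
\ref{classical}(i), we may assume after an outer congruence that
\[
\Psi=I+iT,\qquad T=T^*\in\mathcal L .
\]
Let $\Psi_n=\Psi$ where $\|T\|\leq n$, and $\Psi_n=I$ elsewhere. Write
$\Psi_n=A_n^*B_n$ as in Theorem \ref{classical}(ii), and put
$P_n=B_nA_n^{-1}$ and $X_n=B_n^{-1}$.
\vskip 0.2cm

{\bf Bounds.} We have $P_n^{\pm1}\in H^1$, and on $\T$
\[
\re P_n=(A_n^{-1})^*A_n^{-1},\qquad\qquad \re P_n^{-1}=X_n^*X_n .
\]
Hence $P_n$ is positive and $\re P_n(0)>0$. Replacing $A_n,B_n$ by
$cA_n,c^{-1}B_n$, where $c^2=\re P_n(0)$ and $c>0$, we obtain
$\re P_n(0)=I$. Then $\|P_n(0)^{-1}\|\leq1$. Integrating the two
identities above, we see that $A_n^{-1}$ and $X_n$ are bounded in $H^2$.
We pass to a subsequence along which $X_n$ converges weakly.
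\vskip 0.2cm

{\bf Convergence on $\T$.} Let $\varphi$ be a scalar outer function with
$|\varphi|=(1+\|T\|)^{-1}$. The functions $M_n=\varphi^*\Psi_n$ are
contractive and tend a.e. to $M=\varphi^*\Psi$. Moreover,
\[
(\varphi A_n)^*=M_nX_n .
\]
Let $Q$ be the projection onto the nonpositive Fourier modes, which is
bounded on $L^{3/2}$. For any matrix trigonometric polynomial $M'$,
\[
(\varphi A_n)^*=Q\big((M_n-M')X_n\big)+Q(M'X_n).
\]
By H\"older's inequality, the first term has $L^{3/2}$ norm at most
$C\|M_n-M'\|_6$. For a suitable $M'$ this is as small as we wish for all
large $n$. The second term involves only finitely many Taylor
coefficients of $X_n$, so it converges. Thus $\varphi A_n$ is a Cauchy
sequence in $H^{3/2}$, and along a subsequence $A_n\to A$ a.e., with
$A\in\N^+$.

By Fatou's lemma, $\liminf\|A_n^{-1}\|<\infty$ a.e. Hence $A$ is
invertible a.e. and $A_n^{-1}\to A^{-1}$ a.e. As this sequence is
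bounded in $H^2$, we get $A^{-1}\in H^2$. So $A$ is outer, and
$P_n\to P:=(A^{-1})^*\Psi A^{-1}$ a.e.
\vskip 0.2cm

{\bf Positivity of $P$.} The contractive analytic functions
$Z_n=(I+P_n)^{-1}$ tend a.e. to $Z=(I+P)^{-1}$. Thus $Z\in H^\infty$,
and $Z_n\to Z$ locally uniformly in $\D$. Since $\det Z\not\equiv0$,
Hurwitz's theorem shows that $Z$ is invertible throughout $\D$.
Therefore $Z^{-1}-I=\lim P_n$ is a positive function, and its boundary
values are $P$.\qed

\section{Odd functions}\label{Sec:Odd}

When $\re\Psi=0$, Observation \ref{Ob} gives no bound and a different
method is needed. Put $J_r=\diag\{I_r,-I_{p-r}\}$. A {\em symmetry} is a
matrix which is both Hermitian and unitary.

\begin{proposition}\label{inertia}
Let $H$ be admissible and Hermitian. Let $r(t)$ be the number of
positive eigenvalues of $H(t)$, and put $D(t)=J_{r(t)}$. Then $H=A^*DA$
with $A$ outer. If $H$ is a symmetry a.e. and $0<q<1$ is given, one can
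have $A^{\pm1}\in H^q$.
\end{proposition}

No regularity is required of $r(t)$. Part {\bf B}(ii) of Theorem
\ref{main} follows at once: write $\Psi=iH=A^*(iD)A$, and apply Lemma
\ref{scalar} to each diagonal entry of $iD$.

The construction uses real rational functions with many poles on $\T$.
This device, together with averaging over the position of the poles,
comes from Aleksandrov's work on $H^q$ with $q<1$, see \cite{Al}. Its
use along unipotent subgroups imitates strong approximation for
isotropic Hermitian forms. We begin with two lemmas.

\begin{lemma}\label{algebra}
For $0<r<p$ there are matrices $E_1,\ldots,E_\ell$ and a constant $C$
with the following properties.
\begin{itemize}
\item[(i)] $E_k^2=0$, and $(I+\rho E_k)^*J_r(I+\rho E_k)=J_r$ for all
$\rho\in\R$.
\item[(ii)] Every symmetry $\Sigma$ with $r$ positive eigenvalues equals
$R^*J_rR$, where $R=\prod_{k=1}^{\ell}(I+f_kE_k)$. Here the $f_k\in\C$
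are Borel functions of $\Sigma$, and $|f_k|\leq C\|\Sigma-J_r\|$.
\end{itemize}
\end{lemma}

{\bf Proof}\quad If $v^*J_rv=0$, then $E=ivv^*J_r$ satisfies (i). A
Hermitian form vanishing on all such $v$ is a multiple of $J_r$. Indeed,
it suffices to test it on $v=\binom{x}{\lambda y}$ with
$|x|=|y|=|\lambda|=1$. By duality, these matrices $E$ span the traceless
matrices over $\C$. Choose a basis among them. The map
$(f_k)\mapsto\prod(I+f_kE_k)$ is then a chart of $SL_p(\C)$ near $I$.

Next, $\Sigma=e^{-Y}J_re^{Y}$ with $Y$ skew-Hermitian, traceless, Borel
in $\Sigma$, and $\|Y\|\leq C\|\Sigma-J_r\|$. Near $J_r$ this follows
from the implicit function theorem, and elsewhere any bounded Borel
choice will do. For a fixed large $n$, the matrix $e^{Y/n}$ lies in a
fixed small neighborhood of $I$. Take $R=(e^{Y/n})^n$, listing the basis
$n$ times.\qed
\vskip 0.2cm

The second lemma is a simple case of the continuity of spectral
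factorization, cf. \cite{Ba1}.

\begin{lemma}\label{cont}
Let $Z_j\to I$ in measure, with $\log^+\|Z_j^{\pm1}\|$ bounded in $L^2$.
Then $Z_j=W_jO_j$, where $O_j$ is outer, $W_j$ is unitary a.e., and
$W_j\to I$ in measure.
\end{lemma}

{\bf Proof}\quad Use Theorem \ref{classical}(i), normalized by
$O_j(0)>0$. Let $\varphi_j$ be scalar outer, with
$|\varphi_j|=\|Z_j\|^{-1}$ and $\varphi_j(0)>0$. Since
$\log|\varphi_j|\to0$ in $L^{3/2}$, we have $\varphi_j\to1$ in measure.
The analytic functions $F_j=\varphi_jO_j$ are contractive, $F_j(0)>0$,
and
\[
\log\det F_j(0)=\int\log\big(|\det Z_j|\,\|Z_j\|^{-p}\big)\to0 .
\]
Hence $F_j(0)\to I$, and
$\int\|F_j-I\|^2\leq2\,{\rm tr}(I-F_j(0))\to0$. Thus $O_j$, and with it
$W_j$, tends to $I$ in measure.\qed
\vskip 0.2cm

We can now describe one step of the iteration. Fix $0<q<q'<1$.

\begin{lemma}\label{step}
Let $A\in H^{q'}$ be outer, and let $\Sigma(t)$ be a measurable symmetry
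with the inertia of $D(t)$. For every $\eta>0$ there is a pair
$A',\Sigma'$ of the same kind such that $A'^*\Sigma'A'=A^*\Sigma A$ and
\[
\int\|A'\|^q\|\Sigma'-D\|^q\leq\eta,\qquad
\int\|A'-A\|^q\leq C\int\|A\|^q\|\Sigma-D\|^q+\eta .
\]
The constant $C$ depends only on $p$ and $q$.
\end{lemma}

{\bf Proof}\quad Where $r(t)\in\{0,p\}$ we have $\Sigma=D$, so we may
assume $p\geq2$. Join the lists of Lemma \ref{algebra} for
$r=1,\ldots,p-1$ into one list $E_1,\ldots,E_\ell$. If $E_k$ comes from
the list of $r$, let $\chi_k$ be the indicator of $\{t:r(t)=r\}$. Then
\[
\Sigma=R^*DR,\qquad R=\prod_k(I+f_kE_k),\qquad
|f_k|\leq C\chi_k\|\Sigma-D\| .
\]

{\bf An outer rational function.} For $j\geq1$ let $g_k$ be the Fej\'er
mean of $f_k$ of degree $j$. These means are uniformly bounded and tend
to $f_k$ a.e. as $j\to\infty$. For
$\lambda=(\lambda_1,\ldots,\lambda_\ell)\in\T^\ell$ define on $\T$
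\[
\zeta_k=\lambda_kz^{2\ell j},\qquad
\rho_k=\frac{g_k+\zeta_kg_k^*}{1+\zeta_k},\qquad
w=\prod_k\frac{2}{|1+\zeta_k|}\geq1 .
\]
Each $\rho_k$ is real on $\T$, and $|\rho_k|\leq2|g_k|/|1+\zeta_k|$. Put
\[
R_j=\prod_k(I+g_kE_k),\qquad U_j=\prod_k(I+\rho_kE_k),\qquad
B_j=U_j^{-1}R_j .
\]
These functions extend from $\T$ as rational functions of determinant
one, whose only possible pole in $\D$ is at the origin. There
\[
g_k,\rho_k=O(z^{-j}),\qquad\qquad
\rho_k-g_k=\frac{\zeta_k(g_k^*-g_k)}{1+\zeta_k}=O(z^{2\ell j-j}),
\]
where $g_k^*$ is extended as a Laurent polynomial. Hence
$U_j^{-1}=O(z^{-\ell j})$ and $R_j-U_j=O(z^{\ell j})$. Consequently
$B_j=I+U_j^{-1}(R_j-U_j)$ has no pole in $\D$. As $\det B_j=1$, it is
outer.
\vskip 0.2cm

{\bf The new pair.} The function
$\hat U_j=\prod_k(I+\chi_k\rho_kE_k)$ satisfies
$\hat U_j^*D\hat U_j=D$. Thus $V_j=\hat U_j^{-1}R$ satisfies
\begin{equation}\label{V}
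V_j^*DV_j=\Sigma,\qquad \|V_j\|\leq Cw,\qquad \|V_j-I\|\leq Cwh_j,
\end{equation}
where $h_j=\sum_k(|f_k|+|g_k|)$.

For $0<s<1$ and fixed $t$, the mean of $w(t)^s$ over
$\lambda\in\T^\ell$ is a finite number $c_s$, independent of $t$ and
$j$. By Markov's inequality we can choose $\lambda=\lambda(j)$ so that
\begin{equation}\label{lambda}
\int\|A\|^{q'}w^{q'}\leq3c_{q'}\int\|A\|^{q'},\qquad
\int\|A\|^qh_j^qw^q\leq3c_q\int\|A\|^qh_j^q .
\end{equation}

Consider $Z_j=V_jB_j^{-1}=\hat U_j^{-1}RR_j^{-1}U_j$. We have
$\|Z_j^{\pm1}\|\leq Cw^2$. Each $\zeta_k$ is uniformly distributed on
$\T$, so $\log w$ is bounded in $L^2$. For $\delta>0$, the set where all
$|1+\zeta_k|\geq\delta$ has measure at least $1-\ell\delta$. On this set
\[
\|Z_j-I\|\leq C_\delta\sum_k|g_k-f_k|,
\]
because $(1-\chi_k)|g_k|\leq|g_k-f_k|$. Hence $Z_j\to I$ in measure.
Write $Z_j=W_jO_j$ as in Lemma \ref{cont}, and set
\[
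A_j'=O_jB_jA=W_j^*V_jA,\qquad\qquad \Sigma_j'=W_j^*DW_j .
\]
Then $A_j'$ is outer, and $A_j'^*\Sigma_j'A_j'=A^*\Sigma A$.
\vskip 0.2cm

{\bf Estimates.} By \eqref{V} and \eqref{lambda}, the $A_j'$ are bounded
in $L^{q'}$, and hence in $H^{q'}$. Since $\Sigma_j'\to D$ boundedly in
measure, H\"older's inequality gives
$\int\|A_j'\|^q\|\Sigma_j'-D\|^q\to0$. Also
$\|A_j'-A\|\leq(\|W_j-I\|+Cwh_j)\|A\|$. By \eqref{lambda} and dominated
convergence,
\[
\limsup_{j\to\infty}\int\|A_j'-A\|^q\leq C\int\|A\|^q\|\Sigma-D\|^q .
\]
Any sufficiently large $j$ gives the required pair.\qed
\vskip 0.2cm

{\bf Proof of Proposition \ref{inertia}}\quad Write
$|H|=(H^2)^{1/2}=O^*O$ with $O$ outer. Since $|H|^{1/2}O^{-1}$ is
unitary, $(O^{-1})^*HO^{-1}$ is a symmetry. So we may assume that $H$
itself is a symmetry.

Start from $A_0=I$, $\Sigma_0=H$, and apply Lemma \ref{step} repeatedly,
with $\eta=2^{-n}$ at the $n$th step. We obtain $H=A_n^*\Sigma_nA_n$,
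where
\[
\int\|A_n\|^q\|\Sigma_n-D\|^q\leq2^{-n},\qquad
\int\|A_{n+1}-A_n\|^q\leq(C+1)2^{-n}\qquad(n\geq1).
\]
Thus $A_n$ converges in $H^q$ to some $A$. The inverses
$A_n^{-1}=HA_n^*\Sigma_n$ lie in $\N^+\cap L^q=H^q$, and they converge
in $L^q$ to $HA^*D$. Therefore $A^{-1}=HA^*D\in H^q$, which means that
$A$ is outer and $H=A^*DA$.\qed

\begin{example}{\rm
The restriction $q<1$ is needed. Suppose that
$H=\left(\begin{smallmatrix}0&z\\z^*&0\end{smallmatrix}\right)$ equals
$A^*J_1A$ with $A^{\pm1}\in H^1$, and let $y$ be the second row of
$A^{-1}$. The first row of the identity $HA^{-1}=A^*J_1$ shows that both
$zy$ and its conjugate are in $H^1$. Hence $y=0$, which is impossible.
\qed}
\end{example}

\section{Functions with no outer factorization}\label{Sec:C}

{\bf Proof of Theorem \ref{main} {\bf C}}\quad
The implication (ii) $\Longrightarrow$ (i) is part {\bf B}. Assume that
$\Phi\neq0$ violates \eqref{PW}. We shall find a skew-Hermitian $S$ such
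that $\Psi=\Phi+S$ is admissible and has no outer factorization.
\vskip 0.2cm

{\bf The case $\Phi\in\mathcal{GPE}$.} Here $\det\Phi\equiv0$. The
entries of $\Phi$ lie in the field $\mathcal K=\{f\in\N:f^*\in\N\}$,
which contains the inner functions. So there is a nonzero column $\xi$,
with entries in $\mathcal K\cap\N^+$, such that $\Phi\xi=0$.

Pick a diagonal entry $\Phi_{kk}\not\equiv0$ and an outer $a$ with
$|a|^2=\Phi_{kk}$. Then $a^*=\Phi_{kk}/a$, so $a\in\mathcal K$. Let $y$
be the $k$th row of $\Phi$ multiplied by $\theta/a$, where the inner
function $\theta$ is chosen so that $y\in\N^+$ and $y(0)=0$. Then a.e.
\[
y\neq0,\qquad y\xi=0,\qquad y^*y\leq\Phi .
\]
For a real $\kappa\neq0$ put
\begin{equation}\label{S}
S=\kappa\left(\frac{\xi y-y^*\xi^*}{|\xi|^2}
+i\Big(I-\frac{\xi\xi^*}{|\xi|^2}-\frac{y^*y}{|y|^2}\Big)\right).
\end{equation}
This is a nonsingular ${\mathcal Odd}$ function. Hence
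$\Psi=\Phi+S\in\mathcal{GP}$ is nonsingular for all but finitely many
$\kappa$. Note that $\xi^*\Psi=\kappa y$.

Suppose that such a $\Psi$ has an outer factorization. By Observation
\ref{Ob},
\[
\kappa yX=(A\xi)^*,\qquad\qquad (yX)^*yX\leq X^*\Phi X\in L^1 .
\]
Thus $yX$ and its conjugate are both in $H^2$, so $yX$ is constant.
Since $y(0)=0$, this constant is zero. This contradicts the
invertibility of $X$.
\vskip 0.2cm

The second case needs a local version of this argument. Denote by
$\mathscr H[f]$ the Poisson integral of $f$.

\begin{lemma}\label{local}
Let $\Gamma$ be an open arc, let $\Gamma'$ be its closed middle half,
and let $L>0$. There is a constant $C=C(\Gamma,L)$ such that every
vector $f\in\N^+$ with $\int\log^+|f|\leq L$ and
$\int_\Gamma|f|^2\leq L$ satisfies
\[
\big|f(rt)-\mathscr H[1_\Gamma f](rt)\big|\leq C\sqrt{1-r},\qquad
t\in\Gamma',\quad0\leq r<1 .
\]
\end{lemma}

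{\bf Proof}\quad Put
\[
\varphi(z)=\exp\Big(-\int_{\T\setminus\Gamma}\frac{\tau+z}{\tau-z}
\log^+|f(\tau)|\,dm(\tau)\Big).
\]
Then $|\varphi|\leq1$, with equality on $\Gamma$, and $\varphi f\in H^2$
with $\|\varphi f\|_2^2\leq L+1$. At a fixed positive distance from
$\T\setminus\Gamma$, the exponent is bounded and Lipschitz, uniformly in
$f$. For $z=rt$ this gives $|\varphi(z)|\geq1/C$ and
\[
|\beta(\tau)|\leq C|\tau-z|\quad(\tau\in\T),\qquad{\rm where}\quad
\beta(\tau)=1-1_\Gamma(\tau)\varphi(z)/\varphi(\tau).
\]
Now
\[
\varphi(z)\big(f(z)-\mathscr H[1_\Gamma f](z)\big)
=\int\frac{1-r^2}{|\tau-z|^2}\,\beta(\tau)\varphi(\tau)f(\tau)\,dm(\tau).
\]
The claim follows from the Cauchy--Schwarz inequality, since
$\int|\tau-z|^{-2}dm(\tau)=(1-r^2)^{-1}$.\qed
\vskip 0.2cm

{\bf The case of a continuous positive definite $\Phi$.} The least
eigenvalue $\nu$ of $\Phi$ is continuous and positive on
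$\T\setminus\{-1\}$, and $\int\log^+(1/\nu)=\infty$. Up to a countable
set, divide $\{\nu<\frac14\}$ into disjoint open arcs $\Gamma_k$ whose
closures avoid $-1$. Make them so short that, for some constant unit
vectors $\xi_k$ and numbers $\varepsilon_k$,
\[
\xi_k^*\Phi\xi_k\leq\varepsilon_k\leq2\nu\qquad{\rm on}\ \Gamma_k .
\]
Then $\sum m(\Gamma_k)\log(1/\varepsilon_k)=\infty$. Split the indices
into finite sets $\Lambda_1,\Lambda_2,\ldots$ with
\begin{equation}\label{batch}
\sum_{k\in\Lambda_j}m(\Gamma_k)\log(1/\varepsilon_k)\geq j .
\end{equation}
Choose unit vectors $v_k\perp\xi_k$, and a scalar outer $a$ with
$|a|=1+\|\Phi\|$. For positive integers $n_j$ specified below, define on
$\Gamma_k$, $k\in\Lambda_j$,
\[
S=z^{n_j}a\,\xi_kv_k^*-(z^{n_j}a)^*v_k\xi_k^*
+i|a|(I-\xi_k\xi_k^*-v_kv_k^*).
\]
Outside the arcs let $S=i|a|I$. Then $S/|a|$ is skew-Hermitian and
unitary. So $\Psi=\Phi+S$ satisfies $\|\Psi\|\leq2|a|$ and
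$\|\Psi^{-1}\|\leq1$, and it is admissible.

To specify $n_j$, put $c_k=8\varepsilon_k^{-1}\sup_{\Gamma_k}|a|^2$ and
$L_k=jc_k$ for $k\in\Lambda_j$. Choose first $r_j<1$, and then $n_j$, so
that for all $k\in\Lambda_j$
\begin{equation}\label{choice}
C(\Gamma_k,L_k)\sqrt{1-r_j}\leq\sqrt{\varepsilon_k},\qquad\qquad
r_j^{n_j}\exp\frac{2L_k}{1-r_j}\leq\sqrt{\varepsilon_k}.
\end{equation}

Suppose that $\Psi$ has an outer factorization. By Observation \ref{Ob},
$h=\|\Phi^{1/2}X\|\in L^2$. Put $f_k=av_k^*X\in\N^+$. On $\Gamma_k$,
$k\in\Lambda_j$, the identity $\xi_k^*A^*=\xi_k^*\Psi X$ reads
\begin{equation}\label{row}
(A\xi_k)^*=z^{n_j}f_k+\xi_k^*\Phi X,\qquad\qquad
|\xi_k^*\Phi X|\leq\sqrt{\varepsilon_k}\,h .
\end{equation}
On $\Gamma_k$ we have $\|X\|^2\leq2h^2/\varepsilon_k$, so $|f_k|^2$ and
$|A\xi_k|^2$ are at most $c_kh^2$. The integrals over $\T$ of
$\log^+|f_k|$ and $\log^+|A\xi_k|$ are bounded independently of $k$.
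Hence, for large $j$, Lemma \ref{local} applies with $L=L_k$ to both
$A\xi_k$ and $z^{n_j}f_k$. For such $j$ we also have
$|f_k(r_jt)|\leq\exp\frac{2L_k}{1-r_j}$.

Multiply \eqref{row} by $1_{\Gamma_k}$ and take Poisson integrals. In
view of \eqref{choice},
\[
|A(r_jt)\xi_k|\leq\sqrt{\varepsilon_k}\,\big(3+\mathscr H[h](r_jt)\big),
\qquad t\in\Gamma_k' .
\]
On the other hand, $1\leq\|A^{-1}\|\,|A\xi_k|$ in $\D$, and
$A^{-1}\in\N^+$. Therefore
\[
\tfrac12\log(1/\varepsilon_k)\leq\mathscr H[F](r_jt)\quad(t\in\Gamma_k'),
\qquad{\rm where}\quad F=\log^+\|A^{-1}\|+2+h\in L^1 .
\]
Integrate over $\Gamma_k'$ and sum over $k\in\Lambda_j$. By
\eqref{batch}, $j/4\leq\int F$ for all large $j$. This contradiction
completes the proof of Theorem \ref{main}.\qed
\vskip 0.2cm

We illustrate the two cases.

\begin{example}\label{Ex:rational}{\rm
For $\Phi=\diag\{1,0\}$, the first construction gives
\[
\Psi(s)=\begin{pmatrix}1&-\frac{1+s}{1-s}\\ \frac{1-s}{1+s}&0\end{pmatrix}
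=\begin{pmatrix}\frac{1+s}{1-s}&0\\0&1\end{pmatrix}
\begin{pmatrix}1&-1\\1&0\end{pmatrix}
\begin{pmatrix}\frac{1-s}{1+s}&0\\0&1\end{pmatrix}.
\]
This rational $\mathcal{GP}$ function has no poles or zeros on $i\R$.
The right-hand side is a factorization \eqref{factor} with a constant
$P$. Yet no choice of $P\in\mathcal P$, rational or not, allows an outer
factor.\qed}
\end{example}

\begin{example}{\rm
Let $\Phi(i\omega)=\diag\{1,e^{-|\omega|^\alpha}\}$ with $\alpha>0$. All
admissible functions with this even part have outer factorizations
precisely when $\alpha<1$. Applying Lemma \ref{reduce} to a
counterexample with $\alpha=1$, we obtain a $\mathcal{GP}$ function
whose even part is positive definite a.e., and which has no outer
factorization.\qed}
\end{example}

Note that part {\bf C} concerns all functions with a given even part. We
do not have a necessary and sufficient condition for an individual
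function to have an outer factorization.

\section{Static output feedback - $\mathcal{GP}$ functions}
\label{Sec:Feedback}

Apply to the system $y=\Psi u$ the feedback $u=Ky+u'$, where $K$ is a
constant matrix. For a nonsingular $\Psi$, the closed loop function is
\[
\Psi_{\rm cl}=(I-\Psi K)^{-1}\Psi=(\Psi^{-1}-K)^{-1}.
\]
For strictly proper rational functions, the invariance of $\mathcal{GP}$
under gains with $\re K\leq0$ appears in \cite[Proposition 7.1]{AL}. We
show that a strict inequality also produces an outer factor.
\vskip 0.2cm

{\bf Proof of Proposition \ref{Feedback}}\quad
Suppose that $-\re K\geq cI$ with $c>0$. Then
$\re(\Psi^{-1}-K)\geq cI$ a.e. Hence $\Psi_{\rm cl}$ is a nonsingular
function of bounded type, and
\[
\re\Psi_{\rm cl}=\Psi_{\rm cl}^*\,\re(\Psi^{-1}-K)\,\Psi_{\rm cl}
\geq c\,\Psi_{\rm cl}^*\Psi_{\rm cl}\qquad a.e.
\]
As $\log|\det\Psi_{\rm cl}|\in L^1$, the even part of $\Psi_{\rm cl}$
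satisfies \eqref{PW}, and Theorem \ref{main} {\bf B}(i) applies.

Conversely, suppose that $\re K$ is singular. Choose a constant singular
matrix $\Phi\neq0$ with $\Phi\geq-\re K^T$. Let $\Psi_1=\Phi+S$ with $S$
as in \eqref{S}. For all but finitely many $\kappa$, both $\Psi_1$ and
$\Psi_1+K^T$ are nonsingular. By Section \ref{Sec:C}, $\Psi_1$ then has
no outer factorization. The function
\[
\Psi=(\Psi_1^T+K)^{-1}
\]
is nonsingular and in $\mathcal{GP}$, and its closed loop is
$\Psi_{\rm cl}=(\Psi_1^T)^{-1}$. An outer factorization
$\Psi_{\rm cl}=A^*PA$ would give
\[
\Psi_1=B^*(P^T)^{-1}B,\qquad B=(A^T)^{-1},
\]
with $B$ outer and $(P^T)^{-1}$ positive. This is a contradiction.\qed
\vskip 0.2cm

In particular, the gain $K=-\alpha I$, with $\alpha>0$ arbitrarily
small, serves all nonsingular $\mathcal{GP}$ functions at once.

\end{document}
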